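\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\norm}[1]{\lVert #1\rVert}
\setlist[enumerate]{label=(\roman*),leftmargin=24pt}

\title{Policy Iteration for Discounted Hamilton--Jacobi--Bellman Equations on an Interval: A Sharp $h^{-1/2}$ Iteration Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic cost of policy iteration (PI) for a class of
one-dimensional discounted control problems, discretized by centered
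differences with mesh size $h$ and a monotone artificial viscosity $Nh$.
The control is the velocity and has quadratic cost. The value function is
even, smooth and uniformly convex, the control bound is inactive at the
optimum, and the Dirichlet data are exact. The class contains the
linear--quadratic benchmark of Cho and Kim. Started from the zero policy,
PI needs
\[
(1+o(1))\,\Lambda\sqrt{\frac{N}{\lambda h}}\quad\text{steps},
\qquad \Lambda=\log\frac{2N+\sigma}{2N-\sigma},
\]
to come within $h^p$ of the discrete solution in the maximum norm, for any
fixed $p\ge1/2$. Here $\lambda$ is the discount and $\sigma$ is the optimal
speed at the boundary. The supremum over all meshes of the error after $n$
steps is asymptotic to $\sigma N\Lambda\log n/(2\lambda n)$. Thus the
convergence is uniform in $h$, but no mesh-independent geometric rate holds,
even for linear--quadratic data. The delay comes from a boundary layer
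created by the first policy evaluation. An explicit initial policy that
avoids this layer reduces the count to $O(\log^2(1/h))$.
\end{abstract}

% ============================================================
\section{Introduction}

Howard's policy iteration (PI)~\cite{Howard} is Newton's method for the
Bellman equation~\cite{PB}. For linear--quadratic problems it becomes
Kleinman's iteration for the Riccati equation, which converges
quadratically~\cite{Kleinman}. When PI is applied to a discretized
Hamilton--Jacobi--Bellman (HJB) equation, each step is a linear solve, and
one wants to know how the number of steps depends on the mesh size $h$.

For deterministic control, Tang, Tran and Zhang~\cite{TTZ} formulated PI with
centered differences and an artificial viscosity $Nh\Delta_h$. They proved
exponential convergence at fixed $h$ on a finite horizon. Cho and
Kim~\cite{CK} treated the stationary discounted equation. They obtained a
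contraction factor $1-O(h)$, a local quadratic estimate with a constant of
order $h^{-2}$, and a sufficient count of $O(h^{-1}\log(1/h))$ steps for the
accuracy $O(\sqrt h)$. They also ran a linear--quadratic problem on an
interval, with exact Dirichlet data and the zero initial policy. As $h$ was
halved from $0.12$ to $0.0075$, the counts were $4,5,7,9,13$. These numbers
are far below the bound, but they grow. Cho and Kim point out that their
results determine neither the growth law nor the dependence on $N$.

Mesh dependence of PI is known in other settings. Santos and Rust~\cite{SR}
and Bokanowski, Maroso and Zidani~\cite{BMZ} study superlinear convergence
for discretized problems. For obstacle problems, Reisinger and
Witte~\cite{RW,WR} describe how PI moves the free boundary node by node, so
that the count can grow linearly with the number of nodes. This is the
closest precedent for the mechanism studied here. In the other direction,
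Gomes et al.~\cite{GGKTZ} prove global and local quadratic convergence
estimates for viscous Hamilton--Jacobi equations, and Kim et al.~\cite{KKCK}
report nearly mesh-independent convergence in a finite-horizon test.

The benchmark of~\cite{CK} has no free boundary, no singularity and only one
equilibrium. On the whole line, and without the control bound, its iterates
are those of Kleinman. One might therefore expect the counts to grow very
slowly, if at all. We show that they grow like $h^{-1/2}$ when the tolerance
is at or below the order $\sqrt h$ considered in~\cite{CK}. We work with
one-dimensional problems that have quadratic control cost, an even, smooth
and uniformly convex value function, an inactive control bound and exact
Dirichlet data (Assumption~\ref{ass}). Let $V^h$ be the discrete solution and
let $V_n$ be the iterates started from the zero policy. With $\sigma$ the
optimal speed at the boundary, put
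\begin{equation}\label{eq:nstar}
\Lambda=\log\frac{2N+\sigma}{2N-\sigma},
\qquad
n_*=n_*(h)=\Lambda\sqrt{\frac{N}{\lambda h}}.
\end{equation}

We prove three results. First, uniformly for $n\ge\log^2(1/h)$,
\[
\norm{V_n-V^h}_\infty
=\sigma\sqrt{\frac{Nh}{\lambda}}\,\log\frac1h\,
\Bigl[\Bigl(1-\frac n{n_*}\Bigr)_++o(1)\Bigr]
\qquad\text{as }h\to0,
\]
and quadratic convergence sets in after $(1+o(1))n_*$ steps
(Theorem~\ref{thm:law}). Second, the best mesh-independent error bound is
\[
\sup_h\norm{V_n-V^h}_\infty\sim
\frac{\sigma N\Lambda}{2\lambda}\,\frac{\log n}{n}
\qquad\text{as }n\to\infty
\]
(Theorem~\ref{thm:uniform}). Third, a different initial policy enters the
quadratic regime within $O(\log^2(1/h))$ steps (Theorem~\ref{thm:cure}).
We know of no earlier asymptotic formula for the iteration count of this
scheme.

The mechanism is as follows. The value of the zero policy has a boundary
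layer. Its tail makes the next policy point towards the boundary, which is
the wrong direction, on about $\frac12\sqrt{N/(\lambda h)}\log(1/h)$ nodes.
The interior then converges quickly. The wrong region can only be corrected
from its inner edge, and each step corrects about $\log(1/h)/(2\Lambda)$
nodes. The logarithms cancel in the quotient, which is $n_*$.

These results limit any improvement of the estimates of~\cite{CK} in the
bounded-domain setting of its experiments. They hold for every problem in
our class, and so cannot be avoided by assuming convexity or smoothness.
We make no claim about higher dimensions or about the worst case over the
whole-space class of~\cite{CK}.

Section~\ref{sec:setup} describes the problem and the scheme.
Section~\ref{sec:structure} shows that each policy has a single switching
node near each endpoint. Section~\ref{sec:bulk} proves geometric convergence
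on the inner side of this node. Section~\ref{sec:main} computes the motion of
the node and proves the main results. Section~\ref{sec:bench} returns to the
benchmark.

% ============================================================
\section{Problem setup}\label{sec:setup}

\subsection{The control problem}

On $[-L,L]$ consider the dynamics $\dot x=a$ with $|a|\le M$, the running
cost $q(x)+\frac12a^2$ and the discount $\lambda>0$. It is convenient to
prescribe the value function $V$ and to derive $q$ from it.

\begin{assumption}\label{ass}
The data and the viscosity coefficient $N$ satisfy the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=30pt]
\item $V\in C^\infty([-L,L])$ is even, $V(0)=0$, $V''>0$, and
$q=\lambda V+\frac12(V')^2$.
\item $\sigma:=V'(L)<M\le2N$.
\end{enumerate}
\end{assumption}

Then $V$ is a classical solution of the HJB equation, and the optimal
feedback $a=-V'$ is interior and points towards the origin. The inequality
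$M\le2N$ is the monotonicity condition of~\cite{CK}; equality is allowed.
We write $g=V(L)$, $P=V''(0)$ and $P_0=q''(0)/\lambda$. Note that
\begin{equation}\label{eq:q}
q'>0\ \text{on }(0,L],\qquad q(L)-\lambda g=\tfrac12\sigma^2,
\qquad \lambda P_0=\lambda P+P^2 .
\end{equation}
The linear--quadratic case $q=\frac12x^2$ corresponds to $V=\frac12Px^2$ with
$P^2+\lambda P=1$.

\subsection{Notation and policy iteration}

Let $h=L/m$ with $m$ a positive integer. The nodes are $x_j=L-jh$,
$0\le j\le2m$, so that $j$ counts nodes \emph{from the right endpoint}. We
write $u_j=u(x_j)$, and $\norm{\cdot}_\infty$ is the maximum over the nodes.
Let $\nabla_h$ and $\Delta_h$ be the centered first and second differences in
$x$, and let $\Pi$ be the projection onto $[-M,M]$. We represent a policy by
$b=-a$. Thus, for $x>0$, the motion is inward when $b>0$. Define
\begin{align*}
(\A_bu)_j&=(\lambda u+b\nabla_hu-Nh\Delta_hu)_j\\
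&=\lambda u_j+\frac{N+b_j/2}{h}(u_j-u_{j+1})+\frac{N-b_j/2}{h}(u_j-u_{j-1}),\\
F_h[u]&=\max_{|b|\le M}\bigl(\A_bu-q-\tfrac12b^2\bigr).
\end{align*}
The maximum is attained at $b=\Pi(\nabla_hu)$. The discrete solution solves
$F_h[V^h]=0$ at the interior nodes, with $V^h(\pm L)=g$. Policy iteration is
\begin{equation}\label{eq:PI}
\A_{b^n}V_n=q+\tfrac12(b^n)^2,\qquad V_n(\pm L)=g,\qquad
b^{n+1}=\Pi(\nabla_hV_n).
\end{equation}
Except in Section~\ref{sec:cure}, the initial policy is $b^0=0$. By symmetry,
all values are even and all policies are odd, so we consider only $j\le m$.
We set
\[
d^n=V_n-V^h,\qquad b^*=\Pi(\nabla_hV^h),\qquad
\tau=\log\frac1h,\qquad \ell=\sqrt{\frac N{\lambda h}} .
\]
Positive constants $c,C$ may change from line to line and never depend on
$h$ or $n$. Assumption~\ref{ass} is in force throughout. From
Section~\ref{sec:structure} on, $h$ is small unless we say otherwise.

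\subsection{Comparison and contraction}

The next lemma collects the Dirichlet versions of facts from
\cite[Sections 4 and 5.1]{CK}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $|b|\le M$. If $\A_bu\le\A_bw$ at the interior nodes of a grid
interval and $u\le w$ at its endpoints, then $u\le w$ on the interval.
\item $V^h$ exists and is unique, $0\le V^h\le V_{n+1}\le V_n\le C$, and
$\norm{V^h-V}_\infty\le Ch$.
\item At the interior nodes,
\[
d^{n+1}_j\le
\frac{(N+b^*_j/2)\,d^n_{j+1}+(N-b^*_j/2)\,d^n_{j-1}}{2N+\lambda h}.
\]
\item With $z=b^n-b^*$ we have
$\A_{b^n}d^n=\frac12z^2+z(b^*-\nabla_hV^h)\ge0$. Moreover,
\[
\norm{d^{n+1}}_\infty\le\frac{\norm{d^n}_\infty^2}{\lambda h^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $N\pm b/2\ge0$, the function $u-w$ has no positive interior maximum.
This gives (i). The maps
$T_bu=u-\frac h{2N+\lambda h}(\A_bu-q-\frac12b^2)$ are order preserving, and
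they and their minimum over $b$ are contractions with factor
$2N/(2N+\lambda h)$. Hence $V_n$ and $V^h$ exist and are unique. The ordering
follows from (i), from $\A_{b^n}d^n\ge0$, and from
\begin{equation}\label{eq:increment}
\A_{b^{n+1}}(V_n-V_{n+1})=F_h[V_n]\ge0 .
\end{equation}
Constants are barriers for the bounds. Since $|F_h[V]|\le Ch$, comparison
with the policies $b^*$ and $\Pi(\nabla_hV)$ gives
$\norm{V^h-V}_\infty\le Ch$. For (iii), subtract $V^h=T_{b^*}V^h$ from
$V_{n+1}\le T_{b^{n+1}}V_n\le T_{b^*}V_n$. The identity in (iv) is a direct
computation. At step $n+1$, optimality of $b^{n+1}$ bounds its right side by
$(b^{n+1}-b^*)\nabla_hd^n\le\norm{d^n}_\infty^2/h^2$, and (i) applies.
\end{proof}

% ============================================================
\section{Structural properties of the iterates}\label{sec:structure}

In this section $\delta\in(0,L/4)$ is arbitrary but fixed, and constants may
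depend on it. Let $m_\delta$ be the largest index with $x_{m_\delta}\ge\delta$.

\subsection{Localization}

For $0\le v\le2N$ put
\[
r(v)=\frac{2N-v}{2N+v},\qquad\text{so that}\qquad
1-r(v)=\frac{v}{N+v/2}.
\]
If $0<\nu<2N$, substitution shows that
\begin{equation}\label{eq:exp}
\A_b\bigl(r(\nu)^{j}\bigr)\ge0\ \text{ where }b_j\ge\nu,
\qquad
\A_b\bigl(r(\nu)^{-j}\bigr)\ge0\ \text{ where }b_j\le-\nu .
\end{equation}
Let $k(\nu)=O(\tau)$ be the least integer $k$ with $r(\nu)^k\le h^{10}$.

\begin{lemma}\label{lem:local}
Let $0<\nu<2N$ and $k=k(\nu)$, and let $X\in(kh,L]$ be a node. Let $b$ be an
odd policy with $b\ge\nu$ on $[X-kh,X)$. Suppose that $u$ is even,
$\A_bu\le0$ for $|x|<X$, and $u(X)\le B$ with $B\ge0$. Then $u\le CBh^9$ for
$|x|\le X-kh$, where $C$ depends on $\nu$.
\end{lemma}

\begin{proof}
Let $r=r(\nu)$ and $\psi(x)=r^{\min\{k,(X-|x|)/h\}}$. By \eqref{eq:exp},
$\A_b\psi\ge0$ for $|x|<X$, except at $|x|=X-kh$, where
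$\A_b\psi\ge-2Nr^{k-1}/h$. Compare $u$ with
$B\bigl(\psi+2Nr^{k-1}/(\lambda h)\bigr)$.
\end{proof}

\subsection{The first two iterates}

\begin{lemma}\label{lem:first}
\begin{enumerate}
\item $V_0\le q/\lambda+Ch$, and $V_0(x_j)=q(L)/\lambda+o(1)$ when
$j=\frac12\tau\ell+O(\ell)$.
\item $b^1=\Pi\bigl(q'/\lambda+O(h|x|)\bigr)$ for $|x|\le3L/4$.
\item There are $\nu_1\in(0,M)$ and integers $j_-<j_1\le j_+$, all equal to
$\frac12\tau\ell+O(\ell)$, with the following property. At the interior nodes
with $x_j\ge\delta/2$, we have $b^1_j<0$ for $j<j_1$ and $b^1_j\ge0$ for
$j\ge j_1$, and $|b^1_j|\ge\nu_1$ whenever $j\le j_-$ or $j\ge j_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\theta>0$ by $2N(\cosh\theta-1)=\lambda h$, so that
$\theta=\ell^{-1}(1+O(h))$. The function
$\chi(x)=\cosh(\theta x/h)/\cosh(\theta m)$ solves $\A_0\chi=0$. The function
$W=q/\lambda+Nhq''/\lambda^2$ solves $\A_0W=q+O(h^2)$. Write
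\[
V_0=W-(W(L)-g)\chi+u,\qquad W(L)-g=\frac{\sigma^2}{2\lambda}+O(h).
\]
Then $u(\pm L)=0$ and $\A_0u=O(h^2)$. Comparison gives $u=O(h^2)$, and the
equation then gives $\Delta_hu=O(h)$. Since $u$ is even,
$\nabla_hu=O(h|x|)$. Likewise $\nabla_hW=q'/\lambda+O(h|x|)$. As
$\theta m\asymp h^{-1/2}$, statements (i) and (ii) follow, and
\[
\nabla_hV_0(x_j)=\frac{q'(x_j)}{\lambda}-Ae^{-\theta j}+O(h),
\qquad A=(W(L)-g)\frac{\sinh\theta}{h}\asymp h^{-1/2}.
\]
Define $j^\circ\in\mathbb R$ by $Ae^{-\theta j^\circ}=q'(L)/\lambda$. Then
$j^\circ=\frac12\tau\ell+O(\ell)$, and
\[
\nabla_hV_0(x_j)=
\begin{cases}
\lambda^{-1}q'(L)\bigl(1-e^{\theta(j^\circ-j)}\bigr)+o(1),& j\le2j^\circ,\\
\lambda^{-1}q'(x_j)+o(1),& j>2j^\circ .
\end{cases}
\]
This proves the claims for $j\le j_-:=\lfloor j^\circ-\ell\rfloor$ and
$j\ge j_+:=\lceil j^\circ+\ell\rceil$. Between $j_-$ and $j_+$, the
increments of $\nabla_hV_0(x_j)$ in $j$ are at least $c\theta-Ch>0$. So there
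is exactly one sign change.
\end{proof}

\begin{lemma}\label{lem:gap}
There is $\kappa>0$ such that $q-\lambda V_1\ge\kappa$ at the nodes of
$[\delta,L]$.
\end{lemma}

\begin{proof}
Let $D=V_0-V_1\ge0$, $r_1=r(\nu_1)$ and $K=\lceil\ell\rceil$. We have
\[
\A_{b^1}D=b^1\nabla_hV_0-\tfrac12(b^1)^2\ge\tfrac12(b^1)^2,
\qquad q-\lambda V_1\ge\lambda D-Ch .
\]
We treat three ranges of $j$.

On $0\le j\le j_-$, the function $g+Cjh+Cr_1^{\,j_--j}$ is an upper barrier
for $V_1$, by \eqref{eq:exp} and $\A_{b^1}(jh)\ge\nu_1$. Hence
$V_1\le g+o(1)$ for $j\le j_--K$. By \eqref{eq:q},
$q-\lambda V_1\ge\sigma^2/4$ there. By Lemma~\ref{lem:first}(i), also
$D\ge c$ at $j=j_--K$.

Let $j'$ be the largest index with $x_{j'}\ge\delta/2$. On
$j_+\le j\le j'$, the function
\[
\epsilon(x_j-x_{j'})-\epsilon Lr_1^{\,j-j_+},
\qquad \epsilon=\frac{\nu_1^2}{2(\lambda L+M)},
\]
is a lower barrier for $D$. Hence $D\ge c$ for $j_++K\le j\le m_\delta$.

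On $j_--K\le j\le j_++K$, let $\psi_j=\cosh\bigl(\theta(j-j_1+\frac12)\bigr)$.
Then $1\le\psi\le C$ and $\A_0\psi=0$. Since $\psi_{j+1}-\psi_{j-1}$ and
$b^1_j$ never have opposite signs, $\A_{b^1}\psi\le0$. We know that $D\ge c$
at both endpoints, so comparison gives $D\ge c\psi\ge c$ on this range.
\end{proof}

\subsection{The switching node}

Let $U$ be the value of a policy $b$. Introduce
\[
s_j=\frac{U_j-U_{j-1}}h,\qquad v_j=|b_j|,\qquad
R_j=q_j+\tfrac12b_j^2-\lambda U_j .
\]
The improved policy at $x_j$ is $\Pi\bigl(-\frac12(s_j+s_{j+1})\bigr)$. The
evaluation equation reads
\begin{equation}\label{eq:slope}
(N-b_j/2)s_j=(N+b_j/2)s_{j+1}+R_j ,
\end{equation}
which we solve in the direction of the drift:
\begin{equation}\label{eq:rec}
s_j=r(v_j)s_{j+1}+\frac{R_j}{N+v_j/2}\quad(b_j\le0),
\qquad
s_{j+1}=r(v_j)s_j-\frac{R_j}{N+v_j/2}\quad(b_j\ge0).
\end{equation}
If $U=V^h$, or $U=V_n$ with $n\ge1$, then $U\le V_1$. Lemma~\ref{lem:gap}
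therefore gives $\kappa\le R_j\le C$ for $1\le j\le m_\delta$. For such $U$,
let $G$ be the largest integer in $[0,m_\delta]$ with $s_1,\dots,s_G>0$.
We denote it by $G_*$ when $U=V^h$. From now on
\[
\nu=\min\Bigl\{\frac M2,\frac{\kappa}{4N}\Bigr\},\qquad r=r(\nu)\in(0,1),
\qquad I_n=\min\{j\ge1:\ b^n_j\ge0\}.
\]
We call $I_n$ the switching index. The policy $b^n$ points towards the
boundary at the nodes $1\le j<I_n$.

\begin{lemma}\label{lem:switch}
\begin{enumerate}
\item For $U$ as above, the improved policy is at most $-\nu$ for
$1\le j<G$ and at least $\nu$ for $G<j\le m_\delta$. Moreover $G_*\le C$.
\item $I_2=\frac12\tau\ell+O(\ell)$, and $|I_{n+1}-I_n|\le C\tau$ for
$2\le n\le h^{-3/4}$.
\item Let $2\le n\le h^{-3/4}$, $U=V_n$ and $I=I_n$. Then
\begin{equation}\label{eq:repr}
s_j=\pi_js_I+\varsigma_j\quad(1\le j<I),\qquad
s_j=\pi_js_I-\varsigma_j\quad(I<j\le m_\delta),
\end{equation}
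where $c\le\varsigma_j\le C$ and $0\le\pi_j\le Cr^{|j-I|}$. For $j<I$ we have
$\pi_j=\prod_{l=j}^{I-1}r(v_l)$.
\item For these $n$ and for $I_n\le J\le m_\delta$, we have
$\max_{j\le J}d^n_j\le d^n_J+CJh$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:slope}, $s_{j+1}\ge0$ implies $s_j\ge\kappa/(2N)$, and
$s_j\le0$ implies $s_{j+1}\le-\kappa/(2N)$. This gives the bounds on the
policy. For $U=V^h$ we have $g\le U_G\le V(x_G)+Ch$, so $G\le C$.

(ii), (iii) By (i), the switching index of the improved policy is $G$ or
$G+1$ whenever $G<m_\delta$. All slopes are $O(1/h)$. Take $U=V_1$ and
iterate \eqref{eq:rec} downwards from $j_-$ and upwards from $j_+$. This
gives $s_j>0$ for $j\le j_--C\tau$ and $s_j<0$ for $j\ge j_++C\tau$, which
proves the formula for $I_2$.

Now let $n\ge2$ and suppose that $I_n\le m_\delta/2$. By (i), $b^n_j$ is
negative for $j<I_n$ and nonnegative for $I_n\le j\le m_\delta$, and
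$v_j\ge\nu$ with at most one exception. Iterating \eqref{eq:rec} from $I_n$
gives \eqref{eq:repr}. Hence $s_j>0$ for $j\le I_n-C\tau$ and $s_j<0$ for
$j\ge I_n+C\tau$, so $|I_{n+1}-I_n|\le C\tau$. By induction,
$I_n\le Ch^{-3/4}\tau\le m_\delta/2$ in the stated range.

(iv) If $s_I\le0$, then all $s_j\le C$ and $U_j\le g+CJh$. If $s_I>0$, then
all $s_j\ge-C$ and $U_j\le U_J+CJh$. It remains to use $V^h_j=g+O(Jh)$ for
$j\le J$.
\end{proof}

% ============================================================
\section{Convergence on the inner side of the switching node}\label{sec:bulk}

\subsection{A neighborhood of the equilibrium}

The drift vanishes at the origin, so we measure gradients there relative to
$|x|$.

\begin{lemma}\label{lem:weighted}
There is $C_0$, depending only on $\lambda,N,P$, with the following property.
Fix $B>0$ and $\delta\in(0,L/4)$ with $6P_0\delta<M$, and let
$k=k(P\delta/2)$. Let $X\in[2\delta,3\delta]$ be a node, and let $b$ be an odd
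policy with $Px/2\le b\le2P_0x$ on $[0,X]$. Suppose that $u$ is even,
$|u|\le B$, and $|\A_bu|\le\xi(x^2+h)$ for $|x|<X$. Then, for $h$ small in
terms of $\delta$ and $B$,
\[
|\nabla_hu|\le(C_0\xi+h^6)|x|\qquad\text{for }|x|\le X-3kh .
\]
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $\lambda,N,P$. The function
$\varphi=\xi\lambda^{-1}\bigl(x^2+(1+2N/\lambda)h\bigr)$ satisfies
$\A_b\varphi\ge\xi(x^2+h)$. Lemma~\ref{lem:local}, applied to
$\pm u-\varphi$, gives $|u|\le\varphi+h^8$ for $|x|\le X-kh$. On this set,
$S=\A_bu-\lambda u$ satisfies $|S|\le\xi'(x^2+h)$ with $\xi'=C(\xi+h^7)$.
At the half nodes $y$ let $w(y)=(u(y+h/2)-u(y-h/2))/h$. Then
\begin{equation}\label{eq:w}
(N+b/2)\,w(x-h/2)-(N-b/2)\,w(x+h/2)=S(x),\qquad w(-h/2)=-w(h/2).
\end{equation}
Let $x_\circ^2=4Nh/P$. We have $|w(h/2)|\le C\xi'h$, and for
$0<x\le x_\circ$,
\[
|w(x+h/2)|\le(1+Cx)|w(x-h/2)|+C\xi'h .
\]
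The product of the factors $1+Cx$ is at most $e^{Cx_\circ^2/h}\le C$. Hence
$|w(x+h/2)|\le C\xi'(x+h)$ for $0\le x\le x_\circ$.

For $x>x_\circ$, insert the function $Ay$ in place of $w(y)$ on the left of
\eqref{eq:w}. The result is $A(bx-Nh)\ge APx^2/4$, which is at least $|S(x)|$
when $A=C\xi'$ with $C$ large. So $\omega(y)=(|w(y)|-Ay)_+$ satisfies
\[
\omega(x-h/2)\le r(b(x))\,\omega(x+h/2)\qquad(x_\circ<x\le X-kh).
\]
Since $\omega\le2B/h$ and $b\ge P\delta/2$ on $[X-2kh,X]$, we obtain
$\omega(x-h/2)\le2Bh^9$ for $x_\circ<x\le X-2kh$. Finally, $\nabla_hu(x)$ is
the mean of $w(x\pm h/2)$. It vanishes at $x=0$, and $|x|\ge h$ at all other
nodes.
\end{proof}

\begin{lemma}\label{lem:center}
One can choose $\delta\in(0,L/4)$ so that, for all $n\ge1$,
\[
d^n\le C(4^{-n}+h^9)\qquad\text{for }|x|\le3\delta/2 .
\]
\end{lemma}

\begin{proof}
We first follow Kleinman's iteration for a bounded number of steps. Define
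\[
P_n=\frac{\lambda P_0+P_{n-1}^2}{\lambda+2P_{n-1}},\qquad
Q_n=\frac12P_nx^2+\frac{NhP_n}{\lambda}\qquad(n\ge1).
\]
By \eqref{eq:q}, $P_n-P=(P_{n-1}-P)^2/(\lambda+2P_{n-1})$, so $P_n$ decreases
to $P$. Also $\A_{P_{n-1}x}Q_n=\frac12(\lambda P_0+P_{n-1}^2)x^2$.

Require $6P_0\delta<M$. Let $X_1$ be the largest node not exceeding $3\delta$,
and let $X_{n+1}=X_n-3kh$ with $k$ as in Lemma~\ref{lem:weighted}. Then
$X_n\ge2\delta$ for $n\le\tau^2+2$. Put
\[
\epsilon_n=\max_{0<x\le X_n}|b^n/x-P_{n-1}|,\qquad
\xi_n=\max_{0<x\le X_{n+1}}|b^{n+1}-b^n|/x .
\]
Lemma~\ref{lem:first}(ii) gives $\epsilon_1\le C\delta$. If
$\epsilon_n\le P/2$, then
$|\A_{b^n}(V_n-Q_n)|\le C(\delta+\epsilon_n)x^2$ for $|x|<X_n$, and
Lemma~\ref{lem:weighted} gives $\epsilon_{n+1}\le C(\delta+\epsilon_n)$. These
constants do not depend on $\delta$. Let $\xi_*=\min\{P/8,1/(4C_0)\}$. Choose
$n_0$ with $P_{n_0-1}-P\le\xi_*/4$. Then choose $\delta$ so that
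$\epsilon_n\le\xi_*/4$ for $n\le n_0+1$. It follows that $\xi_{n_0}\le\xi_*$
and $|b^{n_0}/x-P|\le\xi_*/2$ on $(0,X_{n_0}]$.

We claim that, for $n_0\le n\le\tau^2$,
\[
\xi_n\le2^{n_0-n}\xi_*+2h^6,\qquad
|b^{n+1}/x-P|\le P/2\quad\text{on }(0,X_{n+1}].
\]
The second bound follows by summing the first. It implies $|b^{n+1}|<M$, so
that $b^{n+1}=\nabla_hV_n$ and $F_h[V_n]=\frac12(b^{n+1}-b^n)^2$ on this
interval. By \eqref{eq:increment} and Lemma~\ref{lem:weighted},
$\xi_{n+1}\le C_0\xi_n^2+h^6\le\frac12\xi_n+h^6$. The claim follows by
induction.

Consequently $\A_{b^*}d^n\le F_h[V_n]\le C(4^{-n}+h^{12})$ for
$|x|\le2\delta$. By Lemma~\ref{lem:switch}(i), $b^*\ge\nu$ on
$[\delta,2\delta]$. Lemma~\ref{lem:local}, applied to $d^n$ minus a constant,
proves the assertion for $n_0\le n\le\tau^2$. Boundedness covers $n<n_0$, and
monotonicity in $n$ covers $n>\tau^2$.
\end{proof}

We fix this $\delta$ for the rest of the paper.

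\subsection{The region of inward drift}

Away from the origin, the positive part of the policy error is roughly halved
in each step. The negative part is controlled by the value error, which is an
integral of the gradient error. As usual for Volterra equations, an
exponential weight makes this coupling small.

\begin{lemma}\label{lem:bulk}
Let $2\le n\le h^{-3/4}$, and let $t$ be an integer with
$0\le t\le\min\{n-2,\tau^2\}$. Then
\[
d^n_j\le C\bigl((3/4)^t+h^9\bigr)\qquad
\text{for }I_n+C(t+1)\tau\le j\le m .
\]
\end{lemma}

\begin{proof}
Let $k=k(\nu)$ and $J=\max\{G_*,I_{n-t},\dots,I_n\}+1$. By
Lemma~\ref{lem:switch}, $J\le I_n+C(t+1)\tau$. For $0\le i\le t+1$ put
\[
n_i=n-t+i,\qquad Z_i=\{j:\ J+i(k+1)\le j\le m_\delta\}.
\]
Fix $i\le t$, and write $b=b^{n_i}$, $d=d^{n_i}$, $z=b-b^*$ and
$\Gamma=\A_bd$. On $Z_0$ we have $b\ge\nu$ and $b^*\ge\nu$. The quantity
$b^*-\nabla_hV^h$ is bounded, by Lemma~\ref{lem:basic}(ii). It is nonzero
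only where $b^*=M$, and there $z\le0$. Also $z_+\le b$. So
Lemma~\ref{lem:basic}(iv) gives, for some $C_1\ge\lambda/\nu$,
\[
0\le\Gamma/b\le\tfrac12z_++C_1z_-\qquad\text{on }Z_0 .
\]
The slopes $w_j=(d_{j-1}-d_j)/h$ satisfy
\[
w_{j+1}=r(b_j)w_j+(1-r(b_j))\,\frac{\Gamma_j-\lambda d_j}{b_j}
\qquad(j\in Z_0).
\]
Iterate this $k$ times, and use $|w|\le C/h$ and $0\le d\le d^{n_i-1}$. For
$j-k\in Z_i$ and $j\le m_\delta+1$ we get
\begin{equation}\label{eq:wbounds}
-C_1\max_{j-k\le l<j}d^{n_i-1}_l-Ch^9\le w_j\le
\max_{j-k\le l<j}\bigl(\tfrac12z_++C_1z_-\bigr)_l+Ch^9 .
\end{equation}
Let $\Theta=24C_1^2$ and $\norm u_i=\max_{j\in Z_i}e^{-\Theta x_j}|u_j|$.
Define
\[
Y_i=\norm{(b^{n_i}-b^*)_+}_i+2C_1\norm{(b^{n_i}-b^*)_-}_i,\qquad
E_i=\norm{d^{n_i-1}}_i .
\]
For small $h$ we have $e^{\Theta(k+1)h}\le6/5$. The number
$b^{n_i+1}_j-b^*_j$ lies between $0$ and $\frac12(w_j+w_{j+1})$, because $\Pi$
is nondecreasing and $1$-Lipschitz. Thus \eqref{eq:wbounds} yields
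\[
Y_{i+1}\le\tfrac35Y_i+\tfrac{12}5C_1^2E_i+Ch^9 .
\]
Next, $d_j=d_{m_\delta}+h\sum_{l=j+1}^{m_\delta}w_l$ and
$h\sum_{l=j+1}^{m_\delta}e^{\Theta x_l}\le e^{\Theta x_j}/\Theta$. With
Lemma~\ref{lem:center} this gives
\[
E_{i+1}\le\frac{3}{5\Theta}Y_i+C(4^{-i}+h^9).
\]
Hence $S_i=Y_i+4C_1^2E_i$ satisfies
$S_{i+1}\le\frac7{10}S_i+C(4^{-i}+h^9)$, and $S_0\le C$. It follows that
$E_{t+1}\le C((3/4)^t+h^9)$. This bounds $d^n$ on $Z_{t+1}$, and
Lemma~\ref{lem:center} covers $j>m_\delta$.
\end{proof}

Taking $t$ to be a large multiple of $\tau$, we find a constant $C_2$ such
that
\begin{equation}\label{eq:bulk}
d^n_j\le h^8\qquad\text{for }I_n+C_2\tau^2\le j\le m
\quad\text{and}\quad n_1:=\lceil C_2\tau\rceil\le n\le h^{-3/4}.
\end{equation}

% ============================================================
\section{Convergence results}\label{sec:main}

\subsection{Motion of the switching node}

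For $0<v<2N$ write $\Lambda(v)=-\log r(v)$, so that $\Lambda=\Lambda(\sigma)$.
Let $\bar n$ be the first $n\ge n_1$ for which $I_n<\tau^3$ or
$n\ge h^{-3/4}-1$. Lemma~\ref{lem:switch}(ii) shows that $\bar n\ge c\ell$.

\begin{lemma}\label{lem:retreat}
Fix $0<\eta<\min\{\sigma/2,M-\sigma\}$. There are $n_\eta$ and $C_\eta$ such
that, for small $h$ and $n_1+n_\eta\le n<\bar n$,
\begin{gather}
\frac{\log I_n}{\Lambda(\sigma+\eta)}-C_\eta\le I_n-I_{n+1}\le
\frac{\log I_n}{\Lambda(\sigma-\eta)}+C_\eta,\label{eq:speed}\\
\bigl|\,\norm{d^n}_\infty-2\sigma hI_n\bigr|\le2\eta hI_n .\label{eq:height}
\end{gather}
\end{lemma}

\begin{proof}
Let $n_1\le n<\bar n$, $U=V_n$, $I=I_n$ and $J=I+\lceil C_2\tau^2\rceil$.
Then $J=(1+o(1))I$, $J\to\infty$ and $Jh\to0$. These limits, and all those
below, are uniform in $n$.

\emph{Step 1: the slope at the switch.}
By \eqref{eq:bulk} and Lemma~\ref{lem:basic}(ii), $U_J=V(x_J)+O(h)$. Hence
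\[
\sum_{j=1}^Js_j=\frac{U_J-g}h=-(\sigma+o(1))J .
\]
Sum \eqref{eq:repr} over $j\le J$, with $\pi_I=1$. We have
$1\le\sum\pi_j\le C$. The terms $\pm\varsigma_j$ contribute between
$-C\tau^2$ and $CI$. Therefore
\begin{equation}\label{eq:jump}
-CI\le s_I\le-cI .
\end{equation}
In particular $s_j<0$ for $I\le j\le m_\delta$, so $I-C\tau\le G<I$ and
$I_{n+1}\le I$. By Lemma~\ref{lem:switch}(iv), $U_j=g+o(1)$ for $j\le J$.
For $j<I$ we can thus rewrite \eqref{eq:rec} as
\begin{equation}\label{eq:heron}
s_j=r(v_j)s_{j+1}+(1-r(v_j))\Phi_j,\qquad
\Phi_j=\frac{\rho_j}{v_j}+\frac{v_j}2,
\end{equation}
where $\rho_j=q_j-\lambda U_j=\frac12\sigma^2+o(1)$ by \eqref{eq:q}. Here
$\Phi_j$ is one Newton step, from $v_j$, for the square root of $2\rho_j$.
In particular $\Phi_j\ge\sqrt{2\rho_j}\ge\sigma':=\sigma-\eta/2$.

\emph{Step 2: slow nodes lie next to the switch.}
By \eqref{eq:heron}, $\sigma'-s_j\le r(v_j)(\sigma'-s_{j+1})$ for $j<I$.
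We have $s_G>0$, and $v_j\ge\nu$ for $j<G$. So there is a constant $K_\eta$
such that
\begin{equation}\label{eq:lower}
s_j\ge\sigma-\eta\qquad\text{for }1\le j\le G-K_\eta .
\end{equation}
Let $\bar s_j=\frac12(s_j+s_{j+1})$. We claim that $\bar s_j\ge\sigma-\eta$
implies $\bar s_{j-1}\ge\sigma-\eta$ for $2\le j<I$. Indeed,
$s_{l}\ge\min\{s_{l+1},\sigma'\}$ for all $l<I$. If $s_j\ge\sigma'$, then
$s_{j-1}\ge\sigma'$. If $s_j<\sigma'$, then $s_{j+1}\le s_j\le s_{j-1}$.
The claim follows in both cases.

The speed of $b^{n+1}$ at $j<I_{n+1}$ is $\min\{M,\bar s_j\}$. So, after
enlarging $K_\eta$, the policy $b^{n+1}$ has the following property:
\begin{quote}
(S) There is an index $I'$, at most $K_\eta$ below the switching index, such
that the speed is at least $\sigma-\eta$ for $j<I'$ and is less than
$\sigma-\eta$ at the remaining nodes below the switching index.
\end{quote}

\emph{Step 3: the outward speed relaxes to $\sigma$.}
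Let $n>n_1$, so that $b^n$ satisfies (S). Put
$\mu_n=\max\{\eta,\max_{j<I}v_j-\sigma\}$. For $I'\le j<I$ we have
$r(v_j)\ge r(\sigma)>0$. Hence \eqref{eq:repr} and \eqref{eq:jump} give
$s_j\le-c\,r(\sigma)^{K_\eta}I+C<0$ for $I'\le j\le I$. For $j<I'$ we have
$v_j\ge\sigma/2$, and so
\[
\Phi_j=\sigma+\frac{(v_j-\sigma)^2}{2v_j}+o(1)
\le\sigma+\tfrac12|v_j-\sigma|+\tfrac14\eta\le\sigma+\tfrac34\mu_n .
\]
By \eqref{eq:heron}, $s_j\le\sigma+\frac34\mu_n$ for all $j\le I$. Thus
$\mu_{n+1}\le\max\{\eta,\frac34\mu_n\}$. Since $\mu_n\le M$, there is
$n_\eta$ such that, for $n_1+n_\eta\le n<\bar n$,
\begin{equation}\label{eq:upper}
v_j\le\sigma+\eta\quad\text{and}\quad s_j\le\sigma+\eta\qquad(1\le j<I).
\end{equation}

\emph{Step 4: the displacement.}
For these $n$, property (S) and \eqref{eq:upper} give
\[
r(\sigma+\eta)^{I-j}\le\pi_j\le C_\eta\,r(\sigma-\eta)^{I-j}\qquad(j<I).
\]
Insert this and \eqref{eq:jump} into $s_j=\pi_js_I+\varsigma_j$, where
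$c\le\varsigma_j\le C$. We find that $s_j<0$ when
$I-j\le\log I/\Lambda(\sigma+\eta)-C_\eta$, and that $s_j>0$ when
$I-j\ge\log I/\Lambda(\sigma-\eta)+C_\eta$. Since $I_{n+1}\in\{G,G+1\}$, this
proves \eqref{eq:speed}.

\emph{Step 5: the size of the error.}
For $j\le J$ we have $V^h_j=g-\sigma hj+o(hI)$. By \eqref{eq:upper} and
Step 1, $U_j\le g+(\sigma+\eta)hI$ for these $j$. For $j>J$ we have
$d^n_j\le h^8$. This gives the upper bound in \eqref{eq:height}. By
\eqref{eq:lower}, $U_G\ge g+(\sigma-\eta)h(G-K_\eta)$, and $G=(1+o(1))I$.
Evaluating $d^n$ at $G$ gives the lower bound.
\end{proof}

The last few nodes are handled by the one-step contraction.

\begin{lemma}\label{lem:end}
Let $\tau\le J\le m_\delta$, and suppose that $d^n_j\le h^8$ for
$J\le j\le m$. Then there is $\hat n\le n+CJ$ such that
$\norm{d^{\hat n+t}}_\infty\le h^{2^t}$ for all integers $t\ge0$.
\end{lemma}

\begin{proof}
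Choose $\gamma>0$ so small that
\[
\vartheta:=\max\Bigl\{e^{-\gamma},\ \cosh\gamma-\frac{\nu}{2N}\sinh\gamma\Bigr\}<1,
\]
and let $\psi_j=e^{-\gamma|j-G_*|}$. By Lemma~\ref{lem:switch}(i), for
$1\le j\le m_\delta$,
\[
(N+b^*_j/2)\psi_{j+1}+(N-b^*_j/2)\psi_{j-1}\le2N\vartheta\psi_j .
\]
At all later steps the error vanishes at $j=0$ and is at most $h^8$ for
$j\ge J$. Lemma~\ref{lem:basic}(iii) and induction give
$d^{n+i}_j\le h^8+Ce^{\gamma J}\vartheta^i\psi_j$ for $0\le j\le J$. Hence
$\norm{d^{\hat n}}_\infty\le2h^8$ for some $\hat n\le n+CJ$. By
Lemma~\ref{lem:basic}(iv), the numbers
$y_t=\norm{d^{\hat n+t}}_\infty/(\lambda h^2)$ satisfy $y_{t+1}\le y_t^2$,
and $y_0\le h$.
\end{proof}

\subsection{The iteration law}

\begin{theorem}\label{thm:law}
Let Assumption~\ref{ass} hold, let $V_n$ be generated by \eqref{eq:PI} from
the zero policy, and let $n_*$ be given by \eqref{eq:nstar}. The following
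hold as $h\to0$.
\begin{enumerate}
\item Uniformly for $n\ge\log^2(1/h)$,
\[
\norm{V_n-V^h}_\infty=\sigma\sqrt{\frac{Nh}{\lambda}}\,\log\frac1h\,
\Bigl[\Bigl(1-\frac n{n_*}\Bigr)_++o(1)\Bigr].
\]
\item There is $\hat n=(1+o(1))n_*$ such that
$\norm{V_{\hat n+t}-V^h}_\infty\le h^{2^t}$ for all integers $t\ge0$.
\item For all $n\ge0$,
$\norm{V_n-V^h}_\infty\le C(3/4)^n+C\sqrt h\log(1/h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each fixed $\eta$ we have $n_1+n_\eta\le\tau^2$ when $h$ is small. So
Lemma~\ref{lem:retreat} gives, uniformly for $\tau^2\le n<\bar n$,
\begin{equation}\label{eq:asym}
I_n-I_{n+1}=(1+o(1))\frac{\log I_n}{\Lambda},\qquad
\norm{d^n}_\infty=(2\sigma+o(1))hI_n .
\end{equation}
By Lemma~\ref{lem:switch}(ii), $I_{\lceil\tau^2\rceil}=\frac12\tau\ell+O(\ell)$.
As long as $I_n\ge\ell/\tau$, we have $\log I_n=(\frac12+o(1))\tau$. Summing
the first relation in \eqref{eq:asym} and using $n_*=\Lambda\ell$, we obtain
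\[
I_n=\frac{\tau\ell}2\Bigl(1-\frac n{n_*}+o(1)\Bigr)
\]
up to the first time $n^\sharp$ at which $I_n<\ell/\tau$. In particular
$n^\sharp=(1+o(1))n_*$. Since $h\ell=\sqrt{Nh/\lambda}$, the second relation
in \eqref{eq:asym} proves (i) for $n\le n^\sharp$. For $n\ge n^\sharp$ we have
$\norm{d^n}_\infty\le\norm{d^{n^\sharp}}_\infty=O(h\ell/\tau)$ and
$(1-n/n_*)_+=o(1)$, so (i) holds there too.

Between $n^\sharp$ and $\bar n$ the switching index drops by at least one in
each step. Thus $\bar n\le n^\sharp+\ell/\tau+1$ and $I_{\bar n}<\tau^3$. Now
\eqref{eq:bulk} and Lemma~\ref{lem:end}, with $J=\lceil2\tau^3\rceil$,
give (ii).

For $2\le n\le\tau^2$, apply Lemma~\ref{lem:bulk} with $t=n-2$, and then
Lemma~\ref{lem:switch}(iv) with $J=I_n+O(n\tau)=O(\tau\ell)$. This gives (iii)
in that range. The other values of $n$ follow from boundedness and
monotonicity.
\end{proof}

\begin{corollary}\label{cor:count}
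In the setting of Theorem~\ref{thm:law}, the following hold as $h\to0$.
\begin{enumerate}
\item Suppose that $h^p\le\varepsilon_h=o(\sqrt h\log(1/h))$ for a fixed $p$.
Then the least $n$ with $\norm{V_n-V^h}_\infty\le\varepsilon_h$ is
$(1+o(1))n_*$.
\item For any fixed $K>0$, the least $n$ with
$\norm{V_n-V}_\infty\le K\sqrt h$ is $(1+o(1))n_*$.
\item If $\norm{V_{n+1}-V^h}_\infty\le C_h\norm{V_n-V^h}_\infty^2$ for all
$n$, then $C_h\ge c\,h^{-1}\log^{-3}(1/h)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:law}, the monotonicity of
$\norm{d^n}_\infty$, and $\norm{V^h-V}_\infty\le Ch$. For (iii), note that
$I_n=\tau^3+O(\tau)$ for $n=\bar n-2$ and $n=\bar n-1$. By \eqref{eq:asym},
both errors equal $(2\sigma+o(1))h\tau^3$.
\end{proof}

\begin{remark}[Dependence on the viscosity]
We have $\sqrt N\Lambda=2\sqrt N\operatorname{artanh}(\sigma/(2N))$, which is
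strictly decreasing in $N$. More artificial viscosity therefore lowers the
asymptotic count $n_*$. The sufficient count of \cite[Section 5.3]{CK}
increases with $N$.
\end{remark}

\subsection{The best mesh-independent rate}

\begin{theorem}\label{thm:uniform}
Let Assumption~\ref{ass} hold, and start \eqref{eq:PI} from the zero policy.
Then
\[
\lim_{n\to\infty}\ \frac n{\log n}\ \sup_{h}\norm{V_n-V^h}_\infty
=\frac{\sigma N\Lambda}{2\lambda},
\]where the supremum is over all $h=L/m$, $m\ge1$.
\end{theorem}

\begin{proof}
Fix $h_0<1$ so small that Theorem~\ref{thm:law} applies for $h\le h_0$, with
$\hat n\le\frac32n_*$. For $h>h_0$, Lemma~\ref{lem:basic}(iii) gives a
geometric bound that is uniform in $h$. For $h\le h_0$ there are three cases.

If $n\ge2n_*$, then $\norm{d^n}_\infty\le h_0^{2^{n/4}}$ by
Theorem~\ref{thm:law}(ii). If $n<\tau^2$, then $h<e^{-\sqrt n}$, and
Theorem~\ref{thm:law}(iii) gives $\norm{d^n}_\infty\le Ce^{-c\sqrt n}$. These
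bounds are $o(1/n)$.

In the remaining case, $t=n/n_*\in(0,2)$ and $h\le C/n^2$. We have
\[
\sqrt{\frac{Nh}\lambda}=\frac{N\Lambda}{\lambda}\,\frac tn,\qquad
\tau=2\log n+2\log\frac1t+O(1).
\]
Since $t\log(1/t)$ is bounded on $(0,2)$, Theorem~\ref{thm:law}(i) gives
\[
\norm{d^n}_\infty=\frac{2\sigma N\Lambda}{\lambda}\,\frac{\log n}n\,
\bigl[t(1-t)_++o(1)\bigr]
\]
uniformly as $n\to\infty$. The maximum of $t(1-t)_+$ is $1/4$, and $m$ can be
chosen so that $t=\frac12+o(1)$.
\end{proof}

\subsection{An initial policy that avoids the layer}\label{sec:cure}

By the proof of Lemma~\ref{lem:first}, the first improvement of the zero
policy agrees with $\Pi(q'/\lambda)$ up to $O(h)$, outside a layer of width
$O(\sqrt h\log(1/h))$. This layer is responsible for the entire power of $h$
in the count.

\begin{theorem}\label{thm:cure}
Let Assumption~\ref{ass} hold, and start \eqref{eq:PI} from the policy
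$b=\Pi(q'/\lambda)$. For small $h$ there is $\hat n\le C\log^2(1/h)$ such that
$\norm{V_{\hat n+t}-V^h}_\infty\le h^{2^t}$ for all integers $t\ge0$.
\end{theorem}

\begin{proof}
Shift the numbering by one, so that $b^1=\Pi(q'/\lambda)$.
Lemma~\ref{lem:first}(ii) then holds trivially, and $b^1\ge c$ on
$[\delta/2,L]$. The function $\phi=q/\lambda-V_1$ satisfies
\[
\A_{b^1}\phi\ge\tfrac12(b^1)^2-Ch,\qquad \phi(\pm L)=\frac{\sigma^2}{2\lambda}.
\]
Hence $\phi\ge-Ch$. With $j'$ as in the proof of Lemma~\ref{lem:gap}, the
function $\epsilon(x-x_{j'})-Ch$ is a lower barrier for $\phi$ on
$[x_{j'},L]$ when $\epsilon>0$ is small. So the conclusion of
Lemma~\ref{lem:gap} holds.

The proof of Lemma~\ref{lem:switch} now applies, with $I_2\le C\tau$ in place
of the formula for $I_2$. Section~\ref{sec:bulk} and Lemma~\ref{lem:end} do
not use that formula. We get $I_{n_1}\le C\tau^2$. By \eqref{eq:bulk},
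Lemma~\ref{lem:end} applies at $n=n_1$ with $J=O(\tau^2)$.
\end{proof}

% ============================================================
\section{The linear--quadratic benchmark}\label{sec:bench}

The experiment in \cite[Sections 6.1 and 6.2]{CK} has
\[
q=\tfrac12x^2,\quad \lambda=1,\quad L=3,\quad P=\tfrac12(\sqrt5-1),\quad
\sigma=3P,\quad M=2N=1.2\,\sigma .
\]
It satisfies Assumption~\ref{ass}, with $\Lambda=\log11$. Our results give
\[
n_*(h)\approx2.53\,h^{-1/2},\qquad
\sup_h\norm{V_n-V^h}_\infty\sim C_*\frac{\log n}n,\qquad C_*\approx2.47 .
\]
Table~\ref{tab} rescales the counts reported there. We made no new
computations.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$h$ & $0.12$ & $0.06$ & $0.03$ & $0.015$ & $0.0075$\\
$n_{\rm obs}$ & $4$ & $5$ & $7$ & $9$ & $13$\\
$n_{\rm obs}\sqrt h$ & $1.39$ & $1.22$ & $1.21$ & $1.10$ & $1.13$\\
\hline
\end{tabular}
\caption{Counts from \cite[Table 1]{CK}, for the relative tolerance $10^{-6}$.}
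\label{tab}
\end{table}

The data are consistent with the exponent $1/2$, while the rescaled counts
are about half of the limiting constant. The asymptotic formula is not
expected to be accurate on these meshes. The displacement \eqref{eq:speed}
contains an additive bounded term, and its leading part $\tau/(2\Lambda)$ is
only about one node at $h=0.0075$.

\begin{remark}[A fixed tolerance]
For a fixed tolerance $\varepsilon$, the growth in the table cannot continue
indefinitely. By Theorem~\ref{thm:law}(iii), the count is
$O(\log(1/\varepsilon))$ once $\sqrt h\log(1/h)$ is a small fraction of
$\varepsilon$. By Theorem~\ref{thm:uniform}, its maximum over all meshes is
asymptotic to
$\frac{\sigma N\Lambda}{2\lambda}\,\varepsilon^{-1}\log(1/\varepsilon)$ as
$\varepsilon\to0$. For small $\varepsilon$ the count thus has a large peak at
intermediate meshes. The meshes in the table satisfy
$\sqrt h\log(1/h)\gg10^{-6}$, so they lie on the coarse side of this peak.
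\end{remark}

% ============================================================
\section{Conclusion}

For the one-dimensional problems of Assumption~\ref{ass}, policy iteration
from the zero policy needs asymptotically $\Lambda\sqrt{N/(\lambda h)}$ steps
to reach the accuracy $\sqrt h$, or any higher power of $h$. Its best
mesh-independent rate is $\log n/n$, with an explicit constant. This settles
the growth law for the benchmark of~\cite{CK}. It also shows that, on a
bounded domain, smoothness, convexity and exact boundary data do not give
mesh-independent geometric convergence. The slow part of the error is confined
to a boundary layer, and the initial policy $a=-\Pi(q'/\lambda)$ removes it.

The proof uses the one-dimensional recursion for the slopes in an essential
way. In higher dimensions the switching node becomes a surface, and we leave
the law of its motion open.

\end{document}
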